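# A Sharp Limit on the Momentum Buffer of Alternating MoCFR⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

MoCFR⁺ (Fang et al. 2025) adds negative momentum to CFR⁺. It pulls each regret vector, with coefficient $\beta\in(-1,0)$, toward a stored copy that is refreshed every $k$ rounds. The theory of its entropic relative suggests that a long buffer makes the method safe. We prove the opposite for alternating updates, which are the ones used in practice. The outcome is governed by an explicit eigenvalue $\Gamma(\beta,k)$. If $\Gamma>1$, there is a zero-sum extensive-form game, depending on $\beta$ and $k$, in which MoCFR⁺ goes from the standard initialization into an exact cycle whose convex hull contains no Nash equilibrium. If $\Gamma<1$, a periodically weighted average converges at rate $O(T^{-1/2})$ in every finite two-player zero-sum game with perfect recall. As $\beta\to0$, the transition lies at $k\sim\pi/(2\sqrt{|\beta|})$. For $k>3+|\beta|^{-1}\ln(32/|\beta|^3)$, the counterexample can be taken to be a matrix game.

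## Introduction

Large zero-sum games are commonly solved by CFR⁺, which runs Regret Matching⁺ (RM⁺) at every decision point and updates the two players in turn (Zinkevich et al. 2007; Tammelin 2014). Whatever its current strategies do, their average converges to equilibrium (Burch, Moravčík, and Schmid 2019).

Fang et al. (2025) introduced a restarted form of negative momentum for constrained games, with a coefficient $\beta<0$ and a buffer length $k$. For the entropy regularizer, they state convergence to the equilibrium set when $k$ is sufficiently large. They then transfer the rule to the regret vectors of RM⁺ and CFR⁺. The resulting algorithms, MoRM⁺ and MoCFR⁺, are run with alternating updates and reach exploitability reported to be $10^9$ times lower than that of RM⁺ and CFR⁺. They come with no guarantee. This raises two questions:

- Does the guarantee for long buffers extend to alternating MoRM⁺ and MoCFR⁺?
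- For which parameters does alternating MoCFR⁺ keep at least the convergence of an average?

We answer the first question negatively and settle the second up to a boundary case.

- We define the *buffer gain* $\Gamma(\beta,k)$. Whenever $\Gamma>1$, we construct a game in which alternating MoCFR⁺ cycles, and every mixture of the strategies on the cycle has duality gap at least some $c>0$. The last iterate and the uniform, linear and quadratic averages all fail. At least five of the six MoCFR⁺ parameter settings of Fang et al. have $\Gamma>1$.
- Whenever $\Gamma<1$, we prove $O(T^{-1/2})$ convergence of an explicit weighted average. For small $|\beta|$, the longest safe buffer therefore has length $(1+o(1))\,\pi/(2\sqrt{|\beta|})$.
- For every $\beta\in(-1,0)$ and every sufficiently large $k$, we obtain the same failure for alternating MoRM⁺ in a matrix game.

The games and the constant $c$ depend on the parameters. The games are large, and the cycles are statements about exact arithmetic. We do not claim that they are stable. Our results do not concern the entropic algorithm.

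## Related Work

**Negative momentum.** Gidel et al. (2019) showed that negative momentum with alternation gives convergence in unconstrained bilinear games. Shugart, Wang, and Altschuler (2026) study it for convex-concave problems. In our setting this combination causes the failure: an average converges if either the momentum or the alternation is removed.

**Alternating regret matching.** Farina, Kroer, and Sandholm (2019) observed that, under alternation, small regret does not imply small exploitability. Burch et al. (2019) identified the missing term and proved that it has a favorable sign for CFR⁺, because an update never hurts the updating player. We use their decomposition. Cai et al. (2023) gave numerical evidence against last-iterate convergence of several RM⁺ variants.

The closest work is that of Nguyen et al. (2026), who give a computer-assisted game in which alternating *predictive* RM⁺ fails in average, best and last iterate. That example concerns one parameter-free algorithm. Ours are analytic, cover a two-parameter family, and are matched by a convergence theorem.

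**The regret norm.** Zhang, Anagnostides, and Sandholm (2025) obtain convergence by preventing the regret norm from decreasing. Nguyen et al. (2026) relax this to a monotone corrected squared norm. Our positive result uses a corrected norm in the same spirit. Our main counterexample shows that, for restarted momentum, the ability to shrink the norm is enough to destroy convergence.

**Cycles by interpolation.** Prescribing a trajectory and then fitting an instance to it is familiar from optimization (Taylor, Hendrickx, and Glineur 2017). Goujaud, Taylor, and Dieuleveut (2023) use it to make the heavy-ball method cycle. We develop such an argument for thresholded regret dynamics.

## Preliminaries

### Problem Formulation

We consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top Gy$, where $\mathcal X$ and $\mathcal Y$ are the sequence-form strategy sets of a finite two-player zero-sum game with perfect recall. The duality gap
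$$\mathrm{Gap}(x,y)=\max_{y'\in\mathcal Y}x^\top Gy'-\min_{x'\in\mathcal X}x'^\top Gy$$
vanishes exactly at Nash equilibria.

Our counterexamples are *one-shot Bayesian games*. Chance gives each player an independent, uniform, private type from a finite set $J$. Each player then chooses one action without seeing the other's choice. A strategy is a tuple $(x^j)_{j\in J}$ of probability vectors. Every matrix $G$ indexed by type–action pairs defines such a game, with leaf payoffs $|J|^2G$. The counterfactual loss at type $j$ is the $j$-th block of $Gy$, or of $-G^\top x$ for the second player. The case $|J|=1$ is a matrix game.

### Regret Matching with Restarted Momentum

Fix $\beta\in(-1,0)$ and a finite $k\ge1$. Put $b=-\beta$ and $q=1-b$. At each decision point, MoRM⁺ keeps a vector $R_t$, with $R_t=0$ for $t\le0$. It plays $\hat x_t=R_t/\|R_t\|_1$, or the uniform strategy if $R_t=0$. Given a loss $l_t$, it forms $r_t=\langle\hat x_t,l_t\rangle\mathbf 1-l_t$ and updates
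$$R_{t+1}=\big[qR_t+bR_{a(t)}+r_t\big]^+,\qquad a(t)=k\Big\lfloor\frac{t-1}{k}\Big\rfloor-d. \tag{1}$$
The vector $R_{a(t)}$ is the *attachment*. The buffer in Algorithm 1 of Fang et al. corresponds to $d=0$, and their Algorithm 2, read literally, has $d=1$. We fix either value. All results hold for both.

MoCFR⁺ runs (1) at every decision point on the counterfactual losses. With *alternating* updates, $x_{t+1}$ is computed against $y_t$, and then $y_{t+1}$ against $x_{t+1}$. Scaling $G$ by a positive number does not change the strategies, so all our games can be normalized to payoffs in $[-1,1]$.

We use the regret decomposition (Zinkevich et al. 2007; Farina et al. 2019). For every $x\in\mathcal X$,
$$(x_t-x)^\top Gy_t=\sum_j\pi_x(j)\,\langle\hat x^j,r^j_t\rangle. \tag{2}$$
Here $\hat x^j$ is the local strategy of $x$ at decision point $j$, and $\pi_x(j)\in[0,1]$ is the player's own probability of reaching $j$. The second player satisfies the analogous identity.

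## Methods

### The Buffer Gain

For a scalar or vector sequence $f$, define
$$\mathcal Df_t=f_{t+1}-qf_t-bf_{a(t)}.$$
Expanding the squares gives, for the Euclidean norm,
$$\mathcal D(\|f\|^2)_t=2\langle f_t,\mathcal Df_t\rangle+\|f_{t+1}-f_t\|^2-b\|f_t-f_{a(t)}\|^2. \tag{3}$$
For $f=R$, the first term on the right is nonnegative. So movement increases the regret norm, as in RM⁺, while distance from the attachment decreases it.

To compare these effects, call $(t+d)\bmod k$ the *phase* of round $t$. Attachments are taken from rounds of phase $0$. Give a round of phase $i$ the weight $w_t=q^{k-1-i}$. These weights make sums of $\mathcal Df_t$ telescope (Lemma 6). The buffer gain is
$$\Gamma(\beta,k)=\max_{v\ne0}\ \frac{b\sum_{t\bmod k}w_t\big(\sum_{s=a(t)}^{t-1}v_s\big)^2}{\sum_{t\bmod k}w_tv_t^2}, \tag{4}$$
where $v$ ranges over real $k$-periodic sequences. It is the largest eigenvalue of a $k\times k$ matrix. Ordinary negative momentum, with $k=1$ and $d=0$, has $\Gamma=b<1$.

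**Proposition 1.** *We have $\Gamma\ge|\beta|(k-1)(2k-1)/6$. Moreover, for every $\varepsilon\in(0,1)$ and all sufficiently small $|\beta|$,*
$$\Gamma<1\ \text{ if }\ k\le\frac{(1-\varepsilon)\pi}{2\sqrt{|\beta|}},\qquad \Gamma>1\ \text{ if }\ k\ge\frac{(1+\varepsilon)\pi}{2\sqrt{|\beta|}}.$$

### The Threshold

Call a run *trapped* if $(x_t,y_t)_{t\ge k+3}$ is periodic and, for some $c>0$,
$$\mathrm{Gap}(x,y)\ge c\quad\text{for all }x\in\mathrm{conv}\{x_t:t\ge k+3\},\ y\in\mathrm{conv}\{y_t:t\ge k+3\}.$$
In a trapped run, any averaging rule that gives each fixed round vanishing weight has $\liminf\mathrm{Gap}\ge c$. This holds even if the weights are chosen in hindsight, separately for the two players.

Theorem 2 is our main result. Theorem 3 shows that its condition is sharp, and Theorem 4 removes private information when the buffer is longer. All proofs are in the Appendix.

**Theorem 2.** *If $\Gamma(\beta,k)>1$, there is a zero-sum one-shot Bayesian game in which alternating MoCFR⁺, started from zero regrets and uniform strategies, is trapped.*

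**Theorem 3.** *Let $W_T=\sum_{t=0}^{T-1}w_t$. If $\Gamma(\beta,k)<1$, then in every finite two-player zero-sum game with perfect recall, alternating MoCFR⁺ satisfies*
$$\mathrm{Gap}\Big(\frac1{W_T}\sum_{t=0}^{T-1}w_tx_{t+1},\ \frac1{W_T}\sum_{t=0}^{T-1}w_ty_t\Big)=O(T^{-1/2}).$$
*The constant depends on $\beta$, $k$, the size of the game and its payoff range. With simultaneous updates, the same bound holds for all $\beta$ and $k$, with $x_t$ in place of $x_{t+1}$.*

**Theorem 4.** *If $(1+\beta)^{k-3}<|\beta|^3/32$, there is a zero-sum matrix game in which alternating MoRM⁺, started from zero regrets and uniform strategies, is trapped. In particular, this holds for all $k>3+|\beta|^{-1}\ln(32/|\beta|^3)$.*

### From Regret Paths to Games

Both counterexamples come from one lemma, which reduces the construction of a game to scalar inequalities. List the strategies in the order they are computed: $z_{2t}=x_t$ and $z_{2t+1}=y_t$. *Move* $n\ge1$ replies to $z_n$ and replaces $z_{n-1}$ by $z_{n+1}$. It takes place in round $\lfloor(n-1)/2\rfloor$.

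Let $p$ be a multiple of $k$. A *profile* of period $p$ is an array
$$K(s,t)=\delta_t+P_s\,\mathcal DP_t,$$
where $P$ and $\delta$ are real $p$-periodic sequences such that
$$\sum_{t\bmod p}w_t\delta_t=0\qquad\text{and}\qquad K(t,t)>0\ \text{ for all }t.$$

A *blueprint* consists of profiles $(K^j)_{j\in J}$ of a common period $p$, together with $2p$-periodic sequences of weights $\lambda_n\in\mathbb R^J_{\ge0}$ and numbers $h_n$. For $i$ and $n$ of opposite parity, put
$$M(i,n)=\sum_j\lambda_i^j\,K^j\big(\lfloor i/2\rfloor,\lfloor(n-1)/2\rfloor\big),\qquad Z(i,n)=M(i,n)+M(n,i)+h_i+h_n.$$
Write $|\lambda_n|=\sum_j\lambda_n^j$. Let $t_0\le k+2$ be the first round with $a(t_0)\ge1$, and let $m=2t_0$. We require:

- **(B1)** $h_n+h_{n+1}=-M(n+1,n)$ for all $n$, and $\sum_{n\bmod 2p}h_n>0$.
- **(B2)** $Z(i,n)>0$ whenever $i\not\equiv n\pm1\pmod{2p}$.
- **(B3)** $|\lambda_{m+1}|\le|\lambda_n|$ for all odd $n$.

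Informally, $h_n$ is the mover's payoff just before move $n$, and $M(i,n)$ is the gain from switching to $z_i$. Thus (B1) makes the moves harmful on average. A zero-sum game would need $Z=0$. An inequality suffices because thresholding hides how negative the regret of an unplayed action is. Condition (B3) lets the run reach the cycle from zero.

**Lemma 5.** *If a blueprint with index set $J$ exists, then alternating MoCFR⁺, started from zero regrets and uniform strategies, is trapped in some zero-sum one-shot Bayesian game with type set $J$.*

## The Published Hyper-parameters

The table evaluates the first bound of Proposition 1 at the MoCFR⁺ settings of Fang et al.

| Benchmark | $\beta$ | $k$ | Lower bound on $\Gamma$ |
|---|---|---|---|
| Kuhn Poker | −0.2 | 5 | 1.20 |
| Goofspiel-4 | −0.02 | 10 | 0.57 |
| Liar's dice-4 | −0.02 | 40 | 10.27 |
| Leduc Poker | −0.01 | 30 | 2.85 |
| Goofspiel-5 | −0.01 | 50 | 8.08 |
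| Liar's dice-5 | −0.003 | 100 | 9.85 |

The bound is inconclusive for Goofspiel-4. By Theorem 2, each of the other five settings fails on some game. This says nothing against their performance on the benchmarks themselves.

## Conclusion

Alternating MoCFR⁺ has a convergent average in every game when its buffer gain is below one. It can be trapped away from equilibrium when the gain is above one. A general guarantee for long buffers therefore requires a change to the algorithm.

Several questions remain open: the case $\Gamma=1$, matrix games with $k$ between the ranges of Theorems 3 and 4, the last iterate when $\Gamma<1$, and whether trapping can occur on an open set of games.

## Appendix: Theoretical Proofs

We begin with two properties of $\mathcal D$. Define
$$\Phi_T(f)=w_{T-1}f_T+b\sum_{s:\ a(s)<T\le s}w_sf_{a(s)}.$$
Since $1\le t-a(t)\le k+1$, this is a combination of $f_{T-k-1},\dots,f_T$ with bounded nonnegative coefficients.

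**Lemma 6.** *(i) $\Phi_{T+1}(f)-\Phi_T(f)=w_T\mathcal Df_T$. (ii) Let $k$ divide $p$. A $p$-periodic sequence $\delta$ equals $\mathcal D\alpha$ for some $p$-periodic $\alpha$ if and only if $\sum_{t\bmod p}w_t\delta_t=0$.*

*Proof.* We have $w_{T-1}=qw_T+b\sum_{s:a(s)=T}w_s$. Indeed, if $T$ has nonzero phase, the sum is empty. If $T$ has phase $0$, the sum runs over $k$ consecutive rounds and the identity reads $1=q^k+(1-q^k)$. Hence
$$\Phi_{T+1}(f)-\Phi_T(f)=w_Tf_{T+1}-w_{T-1}f_T+b\sum_{s:a(s)=T}w_sf_T-bw_Tf_{a(T)}=w_T\mathcal Df_T.$$

By (i), $\mathcal D$ maps the $p$-periodic sequences into the stated hyperplane. If $\mathcal D\alpha=0$ and $\alpha_{t+1}$ is maximal, then $\alpha_t$ is maximal too. So the kernel consists of the constants, and the range is the whole hyperplane. ∎

### Proof of Proposition 1

Index $v$ by phase, and let $S_i=v_0+\dots+v_{i-1}$. The inner sum in (4) is $S_{t-a(t)}$. Over one period, the lag $t-a(t)$ takes each value in $\{1+d,\dots,k+d\}$ once, and it is at least the phase of $t$. So for nonzero $v\ge0$,
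$$\Gamma\ge b\,\frac{\sum_{i=0}^{k-1}q^{k-1-i}S_i^2}{\sum_{i=0}^{k-1}q^{k-1-i}v_i^2}. \tag{5}$$
Take $v\equiv1$. Both $q^{k-1-i}$ and $i^2$ increase with $i$, so Chebyshev's sum inequality gives $\Gamma\ge\frac bk\sum_{i<k}i^2$. This is the first claim.

Let $\omega_n=4\sin^2\frac{\pi}{4n+2}$. Fan, Taussky, and Todd (1955) proved that $S_0=0$ implies
$$\sum_{i=1}^n(S_i-S_{i-1})^2\ge\omega_n\sum_{i=1}^nS_i^2,$$
with equality for $S_i=\sin\frac{i\pi}{2n+1}$.

For $1\le n<k$, place the increments of this extremal sequence, which are positive, on the phases $k-1-n,\dots,k-2$. Set $v=0$ elsewhere. Then (5) gives $\Gamma\ge bq^n/\omega_n$.

In the other direction, $q^k\le w_t\le1$, and $S_{k+1}^2\le(k+3)\sum_{i<k}v_i^2$ by Cauchy–Schwarz. Therefore $\Gamma\le bq^{-k}(1/\omega_k+k+3)$, a bound that increases with $k$.

If $b\to0$ and $n\sqrt b\to\xi>0$, then $q^n\to1$, $bn\to0$ and $b/\omega_n\to4\xi^2/\pi^2$. Taking $\xi=(1\pm\varepsilon)\pi/2$ in the two bounds completes the proof. ∎

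### Proof of Theorem 2

We build a blueprint and apply Lemma 5, which is proved at the end.

**A path that dissipates norm.** Let $v$ attain the maximum in (4). Let $Q$ be a sequence of period $p_0=2Nk$ whose increments $Q_{t+1}-Q_t$ equal $v_t$ for $Nk$ rounds and $-v_t$ for the next $Nk$ rounds. By (3) and Lemma 6,
$$2\sum_{t\bmod p_0}w_tQ_t\mathcal DQ_t=\sum_{t\bmod p_0}w_t\big[b(Q_t-Q_{a(t)})^2-v_t^2\big]=2N(\Gamma-1)\sum_{t\bmod k}w_tv_t^2+O(1).$$
The error comes from the rounds near the two sign changes and is bounded independently of $N$. Fix $N$ so that the sum is positive. Then scale $Q$ so that $|Q_t\mathcal DQ_t|<1$ for all $t$.

**One profile for each round.** Let $p$ be a large multiple of $p_0$, and fix $j\in\mathbb Z/p$. Let $P$ agree with $Q$ except at three distinct residues modulo $p$:
$$P_j=0,\qquad P_{j-1}=-1,\qquad P_{a(j-1)}=4/b.$$
Then $P_{j-1}\mathcal DP_{j-1}=4-q>2$. Define
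$$\underline\delta_{j-1}=-2,\qquad \underline\delta_t=\max\{-1,-P_t\mathcal DP_t\}\quad(t\not\equiv j-1).$$
This sequence differs from $-Q_t\mathcal DQ_t$ at no more than $3(k+2)$ residues, by amounts bounded independently of $p$ and $j$. Hence $\sum_{t\bmod p}w_t\underline\delta_t<0$ for every $j$ once $p$ is large.

Add a common positive constant to all entries with $t\not\equiv j-1$ so that the weighted sum is zero, and call the result $\delta$. Then $\delta_t+P_t\mathcal DP_t>0$ for all $t$, so $(P,\delta)$ defines a profile $K^j$. Since $P_j=0$,
$$K^j(j,j-1)=-2,\qquad K^j(j,t)>-1\quad(t\not\equiv j-1).$$

**The blueprint.** Take $J=\mathbb Z/p$ and $h\equiv1$. Let $\lambda_n^j=1$ if $j\equiv\lfloor n/2\rfloor$, and $\lambda_n^j=0$ otherwise. Then $M(n+1,n)=-2$, and $M(i,n)>-1$ for $i\not\equiv n+1$. This gives (B1) and (B2). Condition (B3) holds because $|\lambda_n|\equiv1$. ∎

### Proof of Theorem 3

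Fix a decision point, and let $\|r_t\|\le L$ for all $t$. From (1),
$$\mathcal DR_t\ge r_t,\qquad\|\mathcal DR_t\|\le L,\qquad\langle R_{t+1},\mathcal DR_t-r_t\rangle=0,\qquad\langle R_t,r_t\rangle=0. \tag{6}$$
Write $\Delta_t=R_{t+1}-R_t$ and $\tau_t=\langle R_t,\mathcal DR_t\rangle$. Then $\tau_t\ge0$.

**Bounded increments.** Let $\ell=k+1$ and $\mathcal H_t=\mathrm{conv}\{R_{t-\ell},\dots,R_t\}$. By induction on $i\le\ell$, the vector $R_{t+i}$ lies within distance $iL$ of
$$q^iR_t+(1-q^i)\mathcal H_t\ \subseteq\ q^\ell R_t+(1-q^\ell)\mathcal H_t.$$
Thus $\operatorname{diam}\mathcal H_{t+\ell}\le(1-q^\ell)\operatorname{diam}\mathcal H_t+2\ell L$, and so $\|\Delta_t\|=O(1)$. By (6), also $\tau_t=-\langle\Delta_t,\mathcal DR_t-r_t\rangle=O(1)$.

**Weighted regret.** Summing (3) with Lemma 6 gives
$$\Phi_T(\|R\|^2)=2\sum_{t<T}w_t\tau_t+E_T-bF_T, \tag{7}$$
where
$$E_T=\sum_{t<T}w_t\|\Delta_t\|^2,\qquad F_T=\sum_{t<T}w_t\|R_t-R_{a(t)}\|^2.$$
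The right side of (7) is $O(T)$, so $\|R_T\|=O(\sqrt T)$. Hence, coordinatewise,
$$\sum_{t<T}w_tr_t\le\Phi_T(R)=O(\sqrt T).$$
By (2), both players have weighted regret $O(\sqrt T)$. This proves the simultaneous case.

**Harmful moves.** Assume $\Gamma<1$. Let $v$ be the nonnegative $k$-periodic sequence in which $v_s^2$ is the sum of $\|\Delta_t\|^2$ over $t<T$ with $t\equiv s\pmod k$. Minkowski's inequality gives, for each $t'$,
$$\Big(\sum_{t<T,\ t\equiv t'}\|R_t-R_{a(t)}\|^2\Big)^{1/2}\le\sum_{s=a(t')}^{t'-1}v_s.$$
So $bF_T\le\Gamma E_T$, and (7) yields $\Phi_T(\|R\|^2)\ge(1-\Gamma)E_T$.

Next, $\tau_t\ge0$ implies $\langle R_t,R_{t+1}\rangle\ge q\|R_t\|^2$, so $\|R_{t+1}\|\ge q\|R_t\|$. Therefore $\Phi_T(\|R\|^2)=O(\|R_T\|^2)$, and
$$F_T=O(\|R_T\|^2). \tag{8}$$
By (6),
$$\langle R_{t+1},r_t\rangle=\tau_t+\big\langle\Delta_t,\Delta_t+b(R_t-R_{a(t)})\big\rangle\ge-\frac{b^2}4\|R_t-R_{a(t)}\|^2.$$
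If $R_{t+1}=0$, then $R_t=0$ and $\langle\hat x_{t+1},r_t\rangle=0$. Otherwise divide by $\|R_{t+1}\|_1\ge\|R_{t+1}\|$ and use (8). With the convention $0/0=0$,
$$\sum_{t<T}w_t\big[-\langle\hat x_{t+1},r_t\rangle\big]^+\le O(1)\sum_{t<T}\frac{F_{t+1}-F_t}{\sqrt{F_{t+1}}}=O(\sqrt{F_T})=O(\sqrt T). \tag{9}$$

As in Burch et al. (2019), $W_T$ times the gap in the theorem equals
$$\max_x\sum_{t<T}w_t(x_t-x)^\top Gy_t+\max_y\sum_{t<T}w_tx_{t+1}^\top G(y-y_t)-\sum_{t<T}w_t(x_t-x_{t+1})^\top Gy_t.$$
The first two terms are the weighted regrets. The last contributes at most $O(\sqrt T)$, by (9) and by (2) with $x=x_{t+1}$. Since $W_T\ge q^{k-1}T$, the theorem follows. ∎

### Proof of Theorem 4

The hypothesis forces $k\ge4$. We build a blueprint with $|J|=1$ and $p=k$. Index rounds by phase, so that $\mathcal DP_t=P_{t+1}-qP_t-bP_0$.

**The profile.** Let $\gamma=qb^2/8$. Set $P_0=1$, $P_{k-2}=-\gamma$, and $P_t=0$ otherwise. Then
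$$\mathcal DP_0=-1,\qquad\mathcal DP_t=-b\ \ (1\le t\le k-4),\qquad\mathcal DP_{k-3}=-b-\gamma,\qquad\mathcal DP_{k-2}=q\gamma-b.$$
Set $\delta_0=2$ and $\delta_{k-3}=\delta_{k-1}=\gamma^2$. Choose $\delta_1>\dots>\delta_{k-4}$ in the interval $(2\gamma^2,3\gamma^2)$. Let $\delta_{k-2}<0$ make the weighted sum zero. By the hypothesis,
$$q|\delta_{k-2}|\le2q^{k-1}+\frac{3\gamma^2}{b}<\frac12q\gamma b+\frac38q\gamma b\le q\gamma(b-q\gamma).$$
So $K(k-2,k-2)>0$. Also $K(0,0)=1$, and $K(t,t)=\delta_t>0$ for the other $t$. Thus $K$ is a profile.

It satisfies
$$K(s,t)>K(s,s-1)\quad(0\le t<s-1,\ s\le k-1),\qquad K(s,s-1)>0\quad(1\le s\le k-2). \tag{10}$$
For $s\ne k-2$, this holds because $K(s,t)=\delta_t$ and $\delta_0>\dots>\delta_{k-3}>0>\delta_{k-2}$. For $s=k-2$ and $t\le k-4$, we have $K(s,t)>2\gamma^2+\gamma b=K(s,s-1)$.

**The blueprint.** Let $\ell_0=0$. Choose $\ell_1,\dots,\ell_{k-1}>0$ in this order, each sufficiently large in terms of its predecessors. Put $H_s=\sum_{i=1}^s\ell_iK(i,i-1)$. Then $H_{k-1}<0$, because $K(k-1,k-2)=\delta_{k-2}$. For $0\le s\le k-1$ and $0\le t\le k-2$, define
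$$\lambda_{2s}=\ell_s,\qquad\lambda_{2t+1}=0,\qquad\lambda_{2k-1}=H_{k-1}/\delta_{k-2},$$
$$h_{2s}=-H_s,\qquad h_{2t+1}=H_t,\qquad h_{2k-1}=0.$$
Substitution gives (B1), with $\sum h_n=-H_{k-1}$. Round $t_0=k+1$ has phase $1+d\le k-2$. The second player's weight in that round is zero, which gives (B3).

For (B2), we check $Z(2s,2t+1)$ for $s\not\equiv t,t+1\pmod k$.

- If $s<t\le k-2$, it equals $\ell_sK(s,t)+H_t-H_s$. The dominant term is $\ell_tK(t,t-1)$, which is positive by (10).
- If $t+1<s\le k-1$, it equals $\ell_s[K(s,t)-K(s,s-1)]+H_t-H_{s-1}$. The first term dominates and is positive by (10).
- If $t=k-1$ and $1\le s\le k-2$, it equals $\lambda_{2k-1}\delta_{s-1}+\ell_sK(s,k-1)-H_s$. Here $\delta_{s-1}>0$, and $\lambda_{2k-1}=\ell_{k-1}+H_{k-2}/\delta_{k-2}$ dominates.

Lemma 5 now gives the game. The last sentence of the theorem follows from $q\le e^{-b}$. ∎

### Proof of Lemma 5

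**Step 1: regret paths on two actions.** By Lemma 6, choose periodic $\alpha^j$ with $\mathcal D\alpha^j=\delta^j$. Let $e_0=(1,1)/\sqrt2$ and $e_1=(1,-1)/\sqrt2$. For large $\rho$, the vectors
$$u^j_t=(\rho+\alpha^j_t/\rho)\,e_0+P^j_t\,e_1$$
have positive coordinates, and $\langle u^j_s,\mathcal Du^j_t\rangle=K^j(s,t)+O(\rho^{-2})$. From now on we use
$$M(i,n)=\sum_j\lambda^j_i\big\langle u^j_{\lfloor i/2\rfloor},\mathcal Du^j_{\lfloor(n-1)/2\rfloor}\big\rangle. \tag{11}$$
We also increase the weights slightly and periodically, independently of $\rho$. We do this so that all weights are positive and (B3) is strict for $n\not\equiv m+1\pmod{2p}$.

These small changes can be absorbed. The cyclic system $h_n+h_{n+1}=-M(n+1,n)$ is solvable exactly when its right sides have the same sum over even $n$ as over odd $n$. Originally both sums equal $\sum h_n>0$. Multiplying all odd-indexed weights by one factor close to $1$ restores the equality. Solving with the old $h_0$ then changes $h$ only slightly.

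So (B1), (B2) and the strict form of (B3) hold. The weights and $h$ converge as $\rho\to\infty$, and (B3) stays strict in the limit. Moreover, (B1) gives $Z(n,n+1)=M(n,n+1)>0$. Hence $Z$ is now positive on all pairs.

**Step 2: the start.** Reset $u^j_t=0$ for $t\le0$. Redefine $\lambda_1=0$ and
$$\lambda_n=(b/2)^{m+1-n}\lambda_{m+1}\qquad(2\le n\le m).$$
Define $M$ by (11) for $i,n\ge1$. Redefine $h_m,\dots,h_1$ successively by $h_n+h_{n+1}=-M(n+1,n)$. Nothing changes for indices above $m$. We claim that, for large $\rho$,
$$\langle u^j_t,\mathcal Du^j_t\rangle>0\quad(t\ge1),\qquad Z(i,n)>0\quad(i\ge1,\ n\ge i+3). \tag{12}$$
By periodicity these are finitely many conditions. The first holds for $t\ge t_0$ by Step 1. It holds for $1\le t<t_0$ because then $\mathcal Du^j_t=b\rho e_0+O(1)$.

For the second, only $i\le m$ needs proof. Let $\kappa_1=\kappa_2=1$, let $\kappa_n=b$ for $3\le n\le m$, and let $\kappa_n=0$ for $n>m$. As $\rho\to\infty$, and with the limiting weights,
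$$M(i,n)/\rho^2\to|\lambda_i|\kappa_n,\qquad h_n/\rho^2\to\bar h_n.$$
Here $\bar h_n=0$ for $n>m$, and $\bar h_n+\bar h_{n+1}=-I_n$ with $I_n=\kappa_n|\lambda_{n+1}|$. Our choice of weights gives $0<I_1<\dots<I_m$. It suffices to show that $|\lambda_n|\kappa_i+\bar h_i+\bar h_n>0$.

- If $n\le m+1$, then $\bar h_i+\bar h_n=-I_i+I_{i+1}-\dots-I_{n-1}>-I_{n-1}\ge-\kappa_i|\lambda_n|$.
- If $n>m+1$ and $i$ is odd, then $\bar h_i=-I_i+I_{i+1}-\dots+I_m>0$.
- If $n>m+1$ and $i$ is even, then $\bar h_i\ge-I_m\ge-\kappa_i|\lambda_n|$ by (B3). One of these inequalities is strict unless $i=m$ and $n\equiv m+1\pmod{2p}$.

In the excepted case, periodicity gives directly $Z(m,n)=Z(m,m+1)=M(m,m+1)>0$. This proves (12). Fix such a $\rho$.

**Step 3: actions and strategies.** Multiply all weights and all $h_n$ by one small positive constant, so that $\lambda^j_n\|u^j_{\lfloor n/2\rfloor}\|_1\le1/2$. Replace $p$ by a multiple larger than $k+2$, and let $n_*=m+2p$. Define the successor $n^+=n+1$ for $0\le n<n_*$, and $n_*^+=m+1$. Two indices are *neighbors* if one is the successor of the other.

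Even indices belong to the first player and odd indices to the second. At each type $j$, a player has the following actions:

- two *core* actions, which carry $u^j$;
- a set $C^j_n$ of *markers* for each of the player's indices $2\le n\le n_*$;
- a set of $N$ *idle* actions, called $C^j_0$ for the first player and $C^j_1$ for the second;
- one further action $\star$.

Let $\epsilon>0$ be small. For $n\ge2$, choose a positive vector $\mu^j_n$ on $C^j_n$ with
$$\|\mu^j_n\|_1=\frac1{\lambda^j_n}-\|u^j_{\lfloor n/2\rfloor}\|_1,\qquad\lambda^j_n\|\mu^j_n\|^2=\frac{2\epsilon}{|J|}.$$
This is possible when $C^j_n$ is large enough, because the ratio $\|\mu\|/\|\mu\|_1$ takes every value in $[\,|C^j_n|^{-1/2},1)$. The entries of $\mu^j_n$ are $O(\sqrt\epsilon)$.

The intended regret vectors and strategies are
$$V^j_n=u^j_{\lfloor n/2\rfloor}+\mu^j_n,\qquad z^j_n=\lambda^j_nV^j_n\qquad(2\le n\le n_*).$$
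In addition, $V_0=V_1=0$, and $z_0,z_1$ are uniform. Beyond $n_*$, the vectors with indices $m+1,\dots,n_*$ repeat. For $n\ge2$, the mass of $z^j_n$ on its markers lies in $[1/2,1]$ and does not depend on $\epsilon$.

**Step 4: instantaneous regrets.** For $1\le n\le n_*$, we define the intended instantaneous regret $g_n$ of move $n$. At type $j$, it equals

- $\mathcal Du^j_{\lfloor(n-1)/2\rfloor}$ on the core,
- $\mu^j_{n^+}$ on $C^j_{n^+}$,
- $0$ on $\star$,
- a constant $-c^j_{i,n}$ on each other set $C^j_i$ of the mover.

If $i^+=n$, choose the constant so that
$$\langle z^j_i,g^j_n\rangle=0\quad\text{for each }j. \tag{13}$$
If $i\ge1$ is not a neighbor of $n$, choose it independently of $j$ so that
$$\langle z_i,g_n\rangle=M(i,n)-\theta_{i,n}\big(Z(i,n)-2\epsilon\big). \tag{14}$$
Here $\theta_{i,n}=1$ if $i\le2$, $\theta_{i,n}=0$ if $n\le2$, and $\theta_{i,n}=1/2$ otherwise. Thus $\theta_{i,n}+\theta_{n,i}=1$. For $i=0$ and $n\ge3$, take the constant to be zero.

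We check the signs. For $i\ge2$, the strategy $z_i$ is supported on the core and its own markers. So (13) or (14) determines $c^j_{i,n}$ separately from the other constants and from $N$. It is zero if $n\le2$. If $n\ge3$, then (12) shows that it is at least some $c_0>0$ independent of small $\epsilon$. Fix $\epsilon$ so that all marker entries are below $c_0$ and $Z-2\epsilon>0$ on all non-neighbors.

Now consider the idle actions. For $n\le2$, all other entries of $g_n$ are nonnegative, so (13) makes the idle entries nonpositive. For $i=1$ and $n\ge4$, we have $M(1,n)=0$. Then (14) gives $c^j_{1,n}\to(Z(1,n)-2\epsilon)/|J|>0$ as $N\to\infty$. Fix $N$ so large that these constants are positive.

We claim that update (1), with instantaneous regret $g_n$, turns $V_{n-1}$ into $V_{n+1}$. This includes the later repetitions of move $n$.

- On the core, this is the definition of $\mathcal D$.
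- On $C^j_{n^+}$, both $V_{n-1}$ and the attachment vanish, since they precede $V_{n+1}$ by at most $k+2<p$ rounds. The result is $\mu^j_{n^+}$.
- On any other marker, the value before thresholding is zero if $n\le2$ and negative if $n\ge3$.
- On the idle actions and on $\star$, it is nonpositive.

**Step 5: the payoff matrix.** Define the utility vectors
$$U_n=g_n+\frac{h_n-\epsilon}{|J|}\mathbf 1.$$
For all $1\le i,n\le n_*$ of opposite parity,
$$\langle z_i,U_n\rangle+\langle z_n,U_i\rangle=0. \tag{15}$$
For non-neighbors, add the two instances of (14). For $i=n^+$, use $\langle z_i,g_n\rangle=M(i,n)+2\epsilon$, together with $\langle z_n,g_i\rangle=0$ and $h_i+h_n=-M(i,n)$.

Let $X$ have columns $z_2,z_4,\dots,z_{n_*}$, and let $Y$ have columns $z_1,z_3,\dots,z_{n_*-1}$. Both have full column rank: only $z_1$ uses idle actions, and the remaining strategies have disjoint marker sets. Let $A$ have columns $-U_n$ for odd $n$, and let $B$ have columns $U_n$ for even $n$. Then (15) says $X^\top A=B^\top Y$. With left inverses $X^\dagger$ and $Y^\dagger$, set
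$$G=AY^\dagger+(X^\dagger)^\top B^\top-(X^\dagger)^\top X^\top AY^\dagger.$$
Then $GY=A$ and $G^\top X=B$. So, in the game $G$, the utility vector against $z_n$ is $U_n$. By (13), the instantaneous regret computed from it is $g_n$. By Step 4 and induction, alternating MoCFR⁺ produces $z_0,z_1,\dots,z_{n_*}$ and then repeats $z_{m+1},\dots,z_{n_*}$ forever.

**Step 6: no mixture is an equilibrium.** Suppose that weights $(\nu_n)_{m<n\le n_*}$, forming a probability vector on each parity, mix the $z_n$ into a Nash equilibrium. Take $i$ with $\nu_i>0$, and let $n$ be its predecessor on the cycle.

A marker in $C^j_i$ is played with positive probability, so it must be at least as good as $\star$. Its advantage over $\star$ is below $c_0$ against $z_n$. Against every other opposing strategy on the cycle, its advantage is at most $-c_0$. Hence $\nu_n>1/2$.

Repeating this argument around the cycle gives $\nu_n>1/2$ for all $n$. This is impossible, because each player has $p\ge2$ strategies on the cycle.

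The gap is therefore positive on the compact set of all such mixtures, and so it is at least some $c>0$ there. All strategies of rounds $t\ge t_0+1$ lie on the cycle, and $t_0+1\le k+3$. The run is trapped. ∎
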